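\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Ren}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\T}{^\intercal}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\title{Fast Convex Tensor Methods Under Local Smoothness\\ in an Unknown Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A randomized $p$-th order method is proposed for convex minimization in $\Ren$ under a local smoothness condition that involves no norm. The condition bounds the derivatives of orders $2$, $3$ and $p+1$ along the chords of a level set by the height of that set times a power of a constant $\Lambda$. It holds with $\Lambda=2d^2$ for every convex polynomial of degree $d$, and with $\Lambda$ proportional to the range of the exponents for positive sums of exponentials. It also covers functions that are $(L_0,L_1)$-smooth of these orders in an unknown norm. Assume that the level sets are bounded and that $\Lambda$ is given, together with an initial gap bound and two radii that enter only logarithmically. The method then needs $\tO\big((\Lambda^4n)^{(p+1)/(3p+1)}\log(1/\epsilon)\big)$ evaluations of order $\max(2,p)$, whereas the bound for cutting-plane methods is $\calO(n\log(1/\epsilon))$. The exponent of $n$ tends to $1/3$ as $p$ grows, and a parallel second-order variant needs $\tO\big((\Lambda^4n)^{1/3}\log(1/\epsilon)\big)$ rounds. We show that the exponent $1/3$ cannot be lowered, even for polynomials of polylogarithmic degree.
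\end{abstract}

\section{Introduction}

The complexity of tensor methods is usually expressed through a global Lipschitz constant of the $p$-th derivative \cite{Birgin,Nesterov}. Polynomials of high degree and exponentials have no such constant. Building on the first-order condition of \cite{Zhang}, Jerad \cite{Jerad} replaced it by
\begin{equation}\label{jerad}
\|\nabla^pf(x)-\nabla^pf(y)\|\le (L_0+L_1\|\nabla f(x)\|)\,\|x-y\|\quad\text{for nearby $x$ and $y$}.
\end{equation}
This condition holds for polynomials and exponentials of one variable. Under additional bounds on the intermediate tensors, it gives an $\calO(|\log\epsilon|\,\epsilon^{-1/p})$ bound for convex functions with bounded level sets.

In several variables, a second difficulty appears. The constants in \eqref{jerad} and the diameter of the level set are measured in a norm that the method must know. Even for polynomials of a given degree, a linear change of variables can make the resulting bound arbitrarily large. We ask what tensor methods can achieve when \emph{no norm is given}.

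Cutting-plane methods provide the benchmark. They need $\calO(n\log(1/\epsilon))$ evaluations, and this is optimal for general convex functions \cite{NY}. The polynomial-time algorithm for convex polynomials in \cite{SSW} is based on the ellipsoid method. Bounds of order $n^{1/3}$ or better are known for structured problems, such as $\ell_q$ and approximate $\ell_\infty$ regression \cite{JLS}; see also \cite{Bullins,DN,MP}. These methods compute a good norm from the data matrix, for instance through Lewis weights. Contracting-point methods \cite{DoikovN} need no norm, but they minimize their models over a known bounded set, on which smoothness is measured.

We measure smoothness as in \cite{DoikovN}, but on the level sets of $f$, which are unknown. The resulting constant $\Lambda$ is defined in Assumption~\ref{A3}. For convex functions with bounded level sets, given $\Lambda$ and the data of Assumption~\ref{A2}, we prove the following.
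\begin{itemize}
\item A randomized method of order $p\ge2$ needs $\tO\big((\Lambda^4n)^{(p+1)/(3p+1)}\big)$ evaluations per digit of accuracy (Theorem~\ref{main}). For convex polynomials, the bound is sublinear in $n$ and polynomial in the degree.
\item With polynomially many second-order evaluations per round, $\tO\big((\Lambda^4n)^{1/3}\big)$ rounds per digit suffice (Theorem~\ref{parallel}). General convex functions require about $\sqrt n$ rounds for inverse polynomial accuracy \cite{BJLLS}.
\item For methods of at most logarithmic order, about $n^{1/3}$ rounds are necessary on some convex polynomials of polylogarithmic degree (Theorem~\ref{lower}).
\end{itemize}
These bounds depend on $n$, so they complement the dimension-free ones available when a good norm is known.

The main new ingredient is Lemma~\ref{metric}. It shows that the Hessians at the \emph{proximal points} of logarithmically many Gaussian vectors suffice to keep track of the shape of a level set. Its proof uses neither algebraic structure nor uniform convexity. It combines Gaussian integration by parts with Pisier's $K$-convexity theorem, and the metric it produces is akin to the $\ell$-position of a convex body \cite{Pisier}. Projections of Gaussian vectors onto convex sets were used for another purpose in \cite{Rothvoss}.

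Section~\ref{method-s} states the smoothness condition, gives examples and describes the algorithm. Section~\ref{compl-s} contains the upper bounds and Section~\ref{lower-s} the lower bound. Open questions are listed in Section~\ref{concl-s}.

\medskip\noindent
\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, its balls are $\mathcal B(x,r)$, and $\|h\|_B^2=h\T Bh$. Derivatives are measured in the multilinear norm induced by the vector norm under discussion. An evaluation of order $p$ returns $f,\nabla f,\dots,\nabla^pf$ at one point. The letters $c$ and $C$ denote positive absolute constants. We use the following consequence of Jensen's inequality: if $\xi$ and $\xi'$ are centered Gaussian vectors with covariances $\Sigma\preceq\Sigma'$, then $\E|\xi|^2\le\E|\xi'|^2$ for every norm $|\cdot|$.

\section{Tensor Methods with Norm-Free Local Smoothness}\label{method-s}

Let $p\ge1$ and $\epsilon>0$. Starting from $x_0$, we seek an $\epsilon$-minimizer of $f:\Ren\to\mathbb R$ under three assumptions.

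\begin{assumption}\label{A1}
$f$ is convex, is $\max(3,p+1)$ times continuously differentiable, and attains its minimum $f_\star$ at a point $x_\star$.
\end{assumption}

We write $\calL_t\eqdef\{x: f(x)\le f_\star+t\}$.

\begin{assumption}\label{A2}
Numbers $\Delta\ge\max(f(x_0)-f_\star,\epsilon)$ and $0<\rho\le D$ are given such that $\mathcal B(x_0,\rho)\subseteq\calL_{12\Delta}\subseteq\mathcal B(x_\star,D)$.
\end{assumption}

\begin{assumption}\label{A3}
A number $\Lambda\ge1$ is given such that, for all $t\in[\epsilon,12\Delta]$ and $x,y\in\calL_t$,
\begin{equation}\label{chord}
\big|\nabla^jf(x)[y-x]^j\big|\le\Lambda^jt\qquad\text{for } j\in\{2,3,p+1\}.
\end{equation}
\end{assumption}

Assumption~\ref{A2} is the usual input of a cutting-plane method, and $D/\rho$ will appear only in logarithms. Assumption~\ref{A3} is invariant under affine changes of variables. Here are three classes that satisfy it.

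\begin{lemma}\label{examples}
Under Assumptions~\ref{A1} and \ref{A2}, inequality \eqref{chord} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $f$ is a polynomial of degree at most $d$, and $\Lambda=2d^2$.
\item[(ii)] $f(x)=a_0\T x+\sum_{i\ge1}\exp(a_i\T x+b_i)$ is a finite sum, each exponent varies by at most $R\ge1$ on $\calL_{12\Delta}$, and $\Lambda=5R$.
\item[(iii)] In some norm $\|\cdot\|_X$, the set $\calL_{12\Delta}$ has diameter at most one and
$\|\nabla^jf\|_X\le L_0+L_1\|\nabla f\|_X$ on it for $j\in\{2,3,p+1\}$, and $\Lambda^2=1+2L_0/\epsilon+3L_1^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-ex}.
\end{proof}

Case (iii) consists of the hypotheses of \cite[Lemma~2.1]{Jerad}, with $j=3$ added, in a norm that need be neither Euclidean nor known. In case (ii), $\Lambda$ does not depend directly on the number of terms. For $f(x)=\sum_i\cosh(a_i\T x+b_i)$, one may take $R=2\log(2f_\star+24\Delta)$.

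Assumption~\ref{A3} makes $f$ smooth in norms defined by its own level sets. Let $|\cdot|_t$ be the norm whose unit ball is $\calL_{12t}-\calL_{12t}$. Convexity gives $x_\star+\frac12(\calL_{12t}-x_\star)\subseteq\calL_{6t}\subseteq\calL_{12t}$, so that
\begin{equation}\label{nested}
|h|_t\le|h|_{t/2}\le2|h|_t .
\end{equation}

\begin{lemma}\label{polar}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold and let $\Lambda_1\eqdef38\Lambda$. For $t\in[\epsilon,\Delta]$, $x\in\calL_{12t}$ and $j\in\{2,3,p+1\}$,
\[
\big|\nabla^jf(x)[h_1,\dots,h_j]\big|\le t\,\Lambda_1^j\,|h_1|_t\cdots|h_j|_t .
\]
\end{lemma}
\begin{proof}
The set $Q=\calL_{12t}-x$ is convex and contains $0$. If all the $h_i$ lie in $Q$, then every sum $\sum_{i\in I}h_i$ lies in $jQ$. The identity
\[
j!\,\nabla^jf(x)[h_1,\dots,h_j]=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\nabla^jf(x)\Big[\sum_{i\in I}h_i\Big]^j
\]
and \eqref{chord} then give $|\nabla^jf(x)[h_1,\dots,h_j]|\le12t(2e\Lambda)^j$. The unit ball of $|\cdot|_t$ is $Q-Q$, and passing to it costs a factor $2^j$. Finally, $12(4e)^j\le38^j$ for $j\ge2$.
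\end{proof}

We also need a standard gradient bound.

\begin{lemma}\label{selfbound}
Let $\phi$ be convex and twice continuously differentiable, with minimum $\phi_\star$. If $\nabla^2\phi$ has norm at most $L>0$ on $\{\phi\le\phi_\star+t\}$, in some norm, then $\nabla\phi$ has norm at most $\sqrt{2Lt}$ on this set.
\end{lemma}
\begin{proof}
Let $x$ be in the set and let $G$ be the norm of $\nabla\phi(x)$. Choose a unit vector $u$ such that $q(\tau)=\phi(x+\tau u)$ has $q'(0)=-G$. As long as $q'\le0$, the point stays in the set and $q''\le L$. Hence $q'(\tau)\le-G+L\tau$ on $[0,G/L]$, and integration gives $G^2/(2L)\le t$.
\end{proof}

Our tool from convex geometry is the following theorem. It is \cite[Theorem~2.5]{Pisier} combined with John's bound on the distance to Euclidean space.

\begin{theorem}[Pisier]\label{pisier}
There are constants $c_n=C\log(n+1)\ge1$ with the following property. Let $|\cdot|$ be a norm on $\Ren$, let $\gamma\sim\calN(0,I_n)$, and let $F:\Ren\to\Ren$ be such that $F(\gamma)$ is square integrable. Then the matrix $G=\E[F(\gamma)\gamma\T]$ satisfies $\E|G\gamma|^2\le c_n^2\,\E|F(\gamma)|^2$.
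\end{theorem}

We now describe the method. Fix a failure probability $\delta\in(0,1)$ and set
\[
k_0=\lceil\log_2(4D^2/\rho^2)\rceil,\qquad k_1=k_0+\lceil\log_2(\Delta/\epsilon)\rceil .
\]
Let $\ell$ be the least positive integer with $k_1(n+51200\ell)e^{-\ell}\le\delta$, so that $\ell=\calO(\log(2nk_1/\delta))$. Define
\begin{equation}\label{params}
S=51200\ell,\quad \nu=n+\ell,\quad \mu=72c_n,\quad \kappa=3\Lambda_1^2\mu\sqrt\nu,\quad \zeta=\frac{1}{12800\,\kappa^6}.
\end{equation}
The numerical constants are not optimized. At iteration $k$, the method holds a point $x_k$, a gap bound $t_k$ and a matrix $B_k\succ0$. The call $\texttt{PROX}(u,A)$ starts from $x_k$ and approximately minimizes
\begin{equation}\label{Phi}
\Phi(z)=\frac{f(z)-f_\star}{t_k}+\frac12\|z-u\|_A^2 .
\end{equation}
Only differences of values of $\Phi$ are used, so $f_\star$ need not be known.

\begin{algorithm}[ht]
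\caption{Randomized proximal tensor method \texttt{RPTp}}\label{outer}
\begin{algorithmic}[1]
\State Set $B_0=I_n/\rho^2$ and $t_0=\Delta$.
\For{$k=0,\dots,k_1-1$}
\State Draw $\xi_1,\dots,\xi_S$ independently from $\calN(0,(\nu B_k)^{-1})$.
\State Compute $z_i=\texttt{PROX}(x_k+\xi_i,B_k)$ for $i=1,\dots,S$, and set
\[
B_{k+1}=\frac12\Big(B_k+\frac1{St_k}\sum_{i=1}^S\nabla^2f(z_i)\Big).
\]
\State If $k<k_0$, set $x_{k+1}=x_k$ and $t_{k+1}=t_k$.
\State If $k\ge k_0$, set $x_{k+1}=\texttt{PROX}\big(x_k,B_k/(4\Lambda_1^2)\big)$ and $t_{k+1}=t_k/2$.
\EndFor
\State Return $x_{k_1}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{inner} defines \texttt{PROX}. It is written in coordinates where $A=I_n$, and $T_p(y,s)$ denotes the Taylor polynomial of order $p$ of $\Phi$ at $y$. It is a fixed-parameter form of Monteiro--Svaiter acceleration \cite{MS} with steps restricted to a ball, as in \cite{Ball}.

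\begin{algorithm}[ht]
\caption{The inner method \texttt{PROX}}\label{inner}
\begin{algorithmic}[1]
\State Set $x=x_k$ and $\theta=(8\kappa)^{-2(p+1)/(3p+1)}$.
\For{$\Gamma=4,2,1,\frac12,\dots$, as long as $\Gamma>\zeta$}
\State Set $v=x$ and $r=\theta^{3/2}\sqrt\Gamma$.
\For{$\lceil4/\theta\rceil$ passes}
\State Set $y=x+\theta(v-x)$.
\State If $\Phi(y)>\Phi(x)+1$, set $g=\nabla\Phi(y)$ and go to Line~\ref{cutline}.\label{nullline}
\State Let $s$ minimize $T_p(y,s)+\frac12\kappa^{p+1}r^{p-1}\|s\|^2$ on $\|s\|\le r$. Set $g=\nabla\Phi(y+s)$.\label{stepline}
\State If $\Phi(y+s)\le\Phi(x)-\theta\Gamma/4$, set $x=y+s$ and end the pass.\label{accline}
\State If $g\ne0$, set $v=v-(r/\theta)\,g/\|g\|$.\label{cutline}
\EndFor
\EndFor
\State Return $x$.
\end{algorithmic}
\end{algorithm}

The test in Line~\ref{nullline} is needed because smoothness is local: the extrapolated point $y$ may lie outside the region where the derivatives are controlled.

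\section{Complexity analysis}\label{compl-s}

\subsection{The proximal subproblems}

Let $z_\star$ be the minimizer of $\Phi$, let $\Phi_\star=\Phi(z_\star)$ and let $\calS=\{\Phi\le\Phi_\star+8\}$. In coordinates where $A=I_n$, we say that a call is \emph{regular} if $\Phi(x_k)\le\Phi_\star+4$ and there is a norm $\|\cdot\|_\circ$ such that
\begin{equation}\label{regular}
\E\|\gamma\|_\circ^2\le\kappa^2\ \text{ for }\gamma\sim\calN(0,I_n),\qquad \|\nabla^j\Phi\|_\circ\le1\ \text{ on $\calS$ for } j\in\{2,3,p+1\}.
\end{equation}
Since $hh\T\preceq\|h\|^2I_n$, the first condition gives $\|h\|_\circ\le\kappa\|h\|$. By Lemma~\ref{selfbound}, $\|\nabla\Phi\|_\circ\le4$ on $\calS$. Therefore
\begin{equation}\label{lip}
\Phi(z+h)\le\Phi(z)+4\|h\|_\circ\quad\text{whenever the right-hand side is below }\Phi_\star+8 .
\end{equation}

\begin{lemma}\label{prox}
Algorithm~\ref{inner} uses $\calO(\kappa^{2(p+1)/(3p+1)}\log\kappa)$ evaluations of order $p$. On a regular call, the subproblems in Line~\ref{stepline} are convex and the output satisfies $\Phi(x)\le\Phi_\star+\zeta$.
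\end{lemma}
\begin{proof}
There are $\calO(\log\kappa)$ values of $\Gamma$ and at most two evaluations per pass, which proves the count. The choice of $\theta$ and the bound $\Gamma\le4$ give
\begin{equation}\label{rsmall}
\kappa r\le\tfrac14,\qquad(\kappa r)^{p+1}\le\theta\Gamma/64 .
\end{equation}
The value $\Phi(x)$ never increases. When Line~\ref{stepline} is reached, we thus have $\Phi(y)\le\Phi_\star+5$, and \eqref{lip} shows that $\mathcal B(y,r)\subseteq\calS$. On this ball $\|\nabla^{p+1}\Phi\|\le\kappa^{p+1}$. Taylor's theorem then yields, for $\|s\|\le r$,
\begin{equation}\label{taylor}
\|\nabla\Phi(y+s)-\nabla_sT_p(y,s)\|\le\kappa^{p+1}r^p,\qquad\nabla_s^2T_p(y,s)\succeq-\kappa^{p+1}r^{p-1}I_n .
\end{equation}
The second inequality proves that the subproblem is convex.

It remains to show that a stage starting with $\Phi(x)-\Phi_\star\le\Gamma$ ends with $\Phi(x)-\Phi_\star\le\Gamma/2$. Suppose that the gap exceeds $\Gamma/2$ throughout the stage, including at its end. In a given pass, let $w=(1-\theta)x+\theta z_\star$. Then
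\[
y-w=\theta(v-z_\star),\qquad\Phi(w)\le\Phi(x)-\theta\Gamma/2 .
\]
We claim that, whenever Line~\ref{cutline} is reached,
\begin{equation}\label{cut}
g\ne0\quad\text{and}\quad g\T(y-w)\ge r\|g\| .
\end{equation}

Suppose first that it is reached from Line~\ref{nullline}. By \eqref{lip} and \eqref{rsmall}, $\Phi(w+h)\le\Phi(x)+1<\Phi(y)$ for all $\|h\|\le r$. Convexity gives $g\T(w+h-y)<0$ for all such $h$, which implies \eqref{cut}.

Suppose next that the test in Line~\ref{accline} failed. The optimality conditions of the subproblem read $\nabla_sT_p(y,s)=-\lambda s$ with $\lambda\ge0$, where $\lambda=\kappa^{p+1}r^{p-1}$ unless $\|s\|=r$. Hence
\[
\nabla_sT_p(y,s)\T s+r\|\nabla_sT_p(y,s)\|=\lambda\|s\|(r-\|s\|)\le(\kappa r)^{p+1}.
\]
With \eqref{taylor} and \eqref{rsmall}, this gives $g\T s+r\|g\|\le3(\kappa r)^{p+1}\le\theta\Gamma/4$. On the other hand,
\[
g\T(y+s-w)\ge\Phi(y+s)-\Phi(w)>\theta\Gamma/4 .
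\]
These two inequalities imply \eqref{cut}.

By \eqref{cut}, each execution of Line~\ref{cutline} lowers $\|v-z_\star\|^2$ by at least $r^2/\theta^2=\theta\Gamma$. Strong convexity gives $\|v-z_\star\|^2\le2\Gamma$ at the start of the stage, so there are at most $2/\theta$ such passes. Every other pass lowers $\Phi(x)$ by at least $\theta\Gamma/4$, so there are fewer than $2/\theta$ of those. This contradicts the fact that the stage has $\lceil4/\theta\rceil$ passes.
\end{proof}

\subsection{Learning the norm}

We compare a matrix $B\succ0$ with the level set through two quantities,
\[
m_t(B)\eqdef\big(\E|\xi|_t^2\big)^{1/2}\ \text{ with }\xi\sim\calN(0,(\nu B)^{-1}),\qquad
\omega_t(B)\eqdef\max_{|h|_t\le1}\|h\|_B^2 .
\]
The first controls the cost of a proximal step, and the second controls the progress that the step makes.

\begin{lemma}\label{isregular}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and that
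\begin{equation}\label{invariant}
t=t_k\in[\epsilon,\Delta],\qquad f(x_k)-f_\star\le t,\qquad m_t(B_k)\le\mu .
\end{equation}
If $A\succeq B_k/(4\Lambda_1^2)$ and $\|u-x_k\|_A^2\le3$, then the call $\texttt{PROX}(u,A)$ is regular and $\calS\subseteq\calL_{12t}$.
\end{lemma}
\begin{proof}
We have $0\le\Phi_\star\le\Phi(x_k)\le5/2$, and hence $\calS\subseteq\{\Phi\le12\}\subseteq\calL_{12t}$. Take $\|h\|_\circ=\Lambda_1|h|_t+\|h\|_A$. The derivative bounds in \eqref{regular} follow from Lemma~\ref{polar}. For $\gamma\sim\calN(0,A^{-1})$,
\[
\big(\E\|\gamma\|_\circ^2\big)^{1/2}\le2\Lambda_1^2\sqrt\nu\,m_t(B_k)+\sqrt n\le\kappa.\qedhere
\]
\end{proof}

The next lemma is the core of the analysis. It shows that the update of $B_k$ contracts both quantities at once.

\begin{lemma}\label{metric}
Suppose that Assumptions~\ref{A1}--\ref{A3} and \eqref{invariant} hold. Conditionally on the past, with probability at least $1-(n+S)e^{-\ell}$,
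\begin{equation}\label{contract}
m_t(B_{k+1})\le18c_n+\tfrac14m_t(B_k),\qquad\omega_t(B_{k+1})\le\tfrac12\Lambda_1^2+\tfrac12\omega_t(B_k).
\end{equation}
\end{lemma}
\begin{proof}
Choose coordinates where $B_k=I_n$, so that $\xi\sim\calN(0,I_n/\nu)$.

\emph{The mean Jacobian of the proximal map.} Let $z(\xi)$ be the exact minimizer of \eqref{Phi} for $u=x_k+\xi$ and $A=I_n$. Differentiating the equation $\nabla f(z)/t+z=x_k+\xi$ shows that the Jacobian of $z(\cdot)$ is
\[
(I_n+H(\xi))^{-1},\qquad\text{where } H(\xi)\eqdef\nabla^2f(z(\xi))/t\succeq0 .
\]
Let $J=\E(I_n+H(\xi))^{-1}$. Comparing the values of $\Phi$ at $z(\xi)$ and $x_k$ gives $f(z(\xi))-f_\star\le t(1+\|\xi\|^2/2)$. By convexity of $f$,
\[
|z(\xi)-x_\star|_t\le\max\Big(1,\frac{f(z(\xi))-f_\star}{12t}\Big)\le1+\frac{\|\xi\|^2}{24}.
\]
As $\E\|\xi\|^4=n(n+2)/\nu^2\le1$, we obtain $\E|z(\xi)-x_\star|_t^2\le4$.

Apply Theorem~\ref{pisier} to $F(\gamma)=z(\gamma/\sqrt\nu)-x_\star$. Gaussian integration by parts gives $\E[F(\gamma)\gamma\T]=J/\sqrt\nu$. Therefore
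\begin{equation}\label{key}
\big(\E|J\xi|_t^2\big)^{1/2}\le2c_n .
\end{equation}
This bound does not depend on $m_t(B_k)$.

\emph{Sampling.} We use the matrix Hoeffding inequality \cite[Theorem~1.3]{Tropp}. If $X_1,\dots,X_S$ are independent centered symmetric $n\times n$ matrices with $X_i^2\preceq I_n$, then $\lambda_{\max}(\sum_iX_i)\ge a$ has probability at most $ne^{-a^2/(8S)}$. Taking $a=S/80$ gives
\begin{equation}\label{hoeff}
\frac1S\sum_{i=1}^S(I_n+H(\xi_i))^{-1}\preceq J+\frac1{80}I_n
\end{equation}
except with probability $ne^{-\ell}$. A $\chi^2_n$ variable exceeds $n+2\sqrt{n\ell}+2\ell\le3\nu$ with probability at most $e^{-\ell}$. Hence $\|\xi_i\|^2\le3$ for all $i$, except with probability $Se^{-\ell}$. Assume from now on that both events hold.

By Lemma~\ref{isregular}, the $S$ calls are regular. Lemma~\ref{prox} and strong convexity give $z_i\in\calL_{12t}$ and $\|z_i-z(\xi_i)\|\le\sqrt{2\zeta}$. Put $H_i=\nabla^2f(z_i)/t$. The third-derivative bound in \eqref{regular} gives
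\[
\big\|(I_n+H_i)^{-1}-(I_n+H(\xi_i))^{-1}\big\|\le\|H_i-H(\xi_i)\|\le\kappa^3\sqrt{2\zeta}=\tfrac1{80}.
\]

\emph{The new matrix.} We use in turn the operator convexity of the inverse, the last inequality with \eqref{hoeff}, and $2J\preceq80J^2+I_n/80$. They give
\[
B_{k+1}^{-1}\preceq\frac2S\sum_{i=1}^S(I_n+H_i)^{-1}\preceq2J+\frac4{80}I_n\preceq80J^2+\frac1{16}I_n .
\]
Thus $(\nu B_{k+1})^{-1}$ is dominated by the covariance of $\sqrt{80}\,J\xi+\xi'/4$, where $\xi'$ is an independent copy of $\xi$. The triangle inequality and \eqref{key} prove the first part of \eqref{contract}. The second part holds because $h\T H_ih\le\Lambda_1^2|h|_t^2$, by Lemma~\ref{polar}.
\end{proof}

We can now state the main result. Below, $\tO$ hides a fixed power of $\log(2n\Lambda k_1/\delta)$, and
\[
\mathcal H\eqdef\log\frac{2D\Delta}{\rho\,\epsilon},\qquad\text{so that } k_1=\calO(\mathcal H).
\]

\begin{theorem}\label{main}
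Suppose that Assumptions~\ref{A1}--\ref{A3} hold. With probability at least $1-\delta$, the \texttt{RPTp} algorithm returns a point with $f(x_{k_1})-f_\star\le\epsilon$. It uses
\[
\calO\Big(k_1\,\ell\,\kappa^{\frac{2(p+1)}{3p+1}}\log\kappa\Big)=\tO\Big((\Lambda^4n)^{\frac{p+1}{3p+1}}\,\mathcal H\Big)
\]
evaluations of order $p$, and $\calO(k_1\ell)$ further Hessians. The hidden constants do not depend on $p$.
\end{theorem}
\begin{proof}
The counts follow from \eqref{params} and Lemma~\ref{prox}. Note that $t_k\in[\epsilon,\Delta]$ for $k<k_1$, and that $t_{k_1}\le\epsilon$. We show by induction that, as long as the event \eqref{contract} has occurred at every earlier iteration,
\begin{equation}\label{induct}
f(x_k)-f_\star\le t_k,\qquad m_{t_k}(B_k)\le\mu,\qquad\omega_{t_k}(B_k)\le\Lambda_1^2+2^{-k}\,\frac{4D^2}{\rho^2}.
\end{equation}
Assumption~\ref{A2} gives $\|h\|/(2D)\le|h|_\Delta\le\|h\|/(2\rho)$, which proves \eqref{induct} for $k=0$.

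Assume \eqref{induct} and \eqref{contract} at iteration $k$. By \eqref{nested}, replacing $t_k$ by $t_{k+1}$ at most doubles $m$ and does not increase $\omega$. Hence
\[
m_{t_{k+1}}(B_{k+1})\le36c_n+\mu/2=\mu,
\]
and the bound on $\omega$ also holds at iteration $k+1$.

The gap bound is unchanged if $k<k_0$. If $k\ge k_0$, then $\omega_{t_k}(B_k)\le2\Lambda_1^2$ and $|x_\star-x_k|_{t_k}\le1$. The objective of the call that defines $x_{k+1}$ therefore satisfies
\[
\Phi_\star\le\Phi(x_\star)=\frac{\|x_\star-x_k\|_{B_k}^2}{8\Lambda_1^2}\le\frac14 .
\]
This call is regular by Lemma~\ref{isregular}. So $f(x_{k+1})-f_\star\le t_k(\frac14+\zeta)\le t_{k+1}$, which completes the induction. By Lemma~\ref{metric}, the total failure probability is at most $k_1(n+S)e^{-\ell}\le\delta$.
\end{proof}

Combining the theorem with Lemma~\ref{examples}(i) gives the following result.

\begin{corollary}\label{poly}
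Let $f$ be a convex polynomial of degree $d$ satisfying Assumption~\ref{A2}. An $\epsilon$-minimizer can be found with probability $1-\delta$ using any one of the following:
\begin{enumerate}
\item[(a)] $\tO(d^4n^{1/2}\mathcal H)$ first-order evaluations and $\tO(\mathcal H)$ Hessians;
\item[(b)] $\tO(d^{24/7}n^{3/7}\mathcal H)$ second-order evaluations;
\item[(c)] $\tO(d^{8/3}n^{1/3}\mathcal H)$ evaluations of order $\lceil\log(nd)\rceil$.
\end{enumerate}
\end{corollary}

The same bounds hold for the sums of exponentials in Lemma~\ref{examples}(ii), with $d$ replaced by $2\sqrt R$. In case (b), each inner step is a convex trust-region subproblem.

\subsection{Parallel evaluations}

The exponent $1/3$ can also be reached without high-order tensors, provided that many points are evaluated in each round.

\begin{theorem}\label{parallel}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold with $p=2$. An $\epsilon$-minimizer can be found with probability at least $1-2\delta$ in $\tO\big((\Lambda^4n)^{1/3}\mathcal H\big)$ rounds. Each round consists of a number of second-order evaluations that is polynomial in $n$, $\Lambda$, $k_1$ and $1/\delta$.
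\end{theorem}
\begin{proof}
Only the inner method changes. See Appendix~\ref{app-par}.
\end{proof}

\section{A lower bound}\label{lower-s}

The hard function below is Nesterov's chain \cite{Nesterov} in random directions. A polynomial has no flat region in which to hide the later links of the chain, so we mask them with a random form. Gaussian perturbations are also used to compare observations in the lower bounds of Dorn \cite{Dorn}.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge4$ be even, $p\ge1$ and $b\ge0$. Consider a randomized method that makes $N$ rounds of at most $n^b$ evaluations of order $p$, where
\begin{equation}\label{Nbound}
1\le N\le c\,d^{-1/3}\,n^{\frac13-\frac{p+b+1}{3d}} .
\end{equation}
Then there is a convex polynomial $f$ of degree $d$ for which its output $\hat x$ satisfies $f(\hat x)-f_\star\ge1$ with probability at least $1/2$. This polynomial satisfies Assumption~\ref{A2} with $x_0=0$, $\epsilon=1/2$, $\Delta=n$, $\rho=1/4$ and $D=4n$.
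\end{theorem}
\begin{proof}
Set
\[
T=4(N+3),\qquad M=n^b(n+1)^p,\qquad\varsigma=10T\sqrt M,\qquad\tau=2^{-d-3}T^{1-3d/2}.
\]
For $c$ small enough, \eqref{Nbound} forces $p<d$ and $n$ to be large. It also gives
\begin{equation}\label{cond}
T^{3/2}\le\frac{\sqrt n}{16},\qquad 4\varsigma\sqrt{nd}\,\Big(\frac{2d}n\Big)^{d/2}\le\frac\tau d .
\end{equation}
Indeed, as $M\le2^dn^{p+b}$, the second inequality follows from
$320\,d^{3/2}(16d)^{d/2}T^{3d/2}\le n^{(d-p-b-1)/2}$.

\emph{Construction.} Draw $a_1,\dots,a_{T+1}$ independently from $\calN(0,I_n/n)$, and let $u_i(x)=((a_i-a_{i+1})\T x)^d$. The $d$-th powers of linear forms span the space $\mathcal E$ of forms of degree $d$. The second moment of $u_1$ is therefore nonsingular, and we give $\mathcal E$ the inner product in which $\E[u_1\otimes u_1]$ is the identity. Let $W$ be $\varsigma$ times a standard Gaussian element of $\mathcal E$, independent of the $a_i$. Define
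\[
f(x)=-a_1\T x+\sum_{i=1}^Tu_i(x)+\tau\|x\|^d+W(x).
\]

\emph{The instance is admissible with probability $0.9$.} For a unit vector $x$, the variance of $W(x)$ is $\varsigma^2\E u_1(x)^2\le\varsigma^2(2d/n)^d$. Let $\|W\|=\max_{\|x\|=1}|W(x)|$. By Banach's theorem \cite{Banach}, this is also the norm of the associated symmetric multilinear form. Hence $\|W\|$ is at most twice the maximum of $|W|$ on a $1/(2d)$-net of the sphere, and there is such a net with at most $(5d)^n$ points. A union bound at $2\sqrt{nd}$ standard deviations and \eqref{cond} give $\|W\|\le\tau/d$ with probability at least $0.95$. On this event,
\[
\nabla^2\big(\tau\|x\|^d+W(x)\big)\succeq\big(\tau d-d(d-1)\|W\|\big)\|x\|^{d-2}I_n\succeq0,
\]
so $f$ is convex. Moreover, $\tau\ge(4/\sqrt n)^d$ by \eqref{cond}, and thus
\begin{equation}\label{sandwich}
\big(3\|x\|/\sqrt n\big)^d\le\tfrac34\tau\|x\|^d\le\tau\|x\|^d+W(x)\le\tfrac54\tau\|x\|^d .
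\end{equation}

Since $T+1\le n/4$, all singular values of $[a_1,\dots,a_{T+1}]$ lie in $[1/4,2]$ with probability at least $1-2e^{-n/32}\ge0.95$ \cite[Corollary~5.35]{Vershynin}. There is then a point $\bar x$ with $a_i\T\bar x=(T+1-i)/2$ for all $i$ and $\|\bar x\|\le2T^{3/2}$. Consequently,
\begin{equation}\label{fstar}
f_\star\le f(\bar x)\le-\frac T2+\frac T{16}+\frac{5T}{32}\le-N-3 .
\end{equation}
We also have $f(x)\ge9\|x\|^2/n-1-2\|x\|$ everywhere, and $f\le T+2$ on $\mathcal B(0,1/4)$. These two bounds give the stated values of $\Delta$, $\rho$ and $D$.

\emph{Each round reveals at most one link.} Fix the random seed of the method and give it $a_1$. Extend it arbitrarily to histories that no admissible function produces. Let $\bar u=\E u_1$ and $Y=\sum_{i\le T}(u_i-\bar u)+W$. The answers of round $k$ are determined by known quantities and at most $M$ linear functionals of $Y$. After orthogonalizing these against the earlier ones, we may assume that the round returns $\Pi_kY$. Here $\Pi_k$ is an orthogonal projector of rank at most $M$, determined by the past, whose range is orthogonal to the earlier ranges.

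Given the $a_i$ and the past, this answer is Gaussian with mean $\Pi_k\sum_{i\le T}(u_i-\bar u)$ and covariance $\varsigma^2\Pi_k$. Let $\mathbb P$ be the joint law of the $a_i$ and the answers. Let $\mathbb P'$ be the law obtained when the mean in round $k$ is replaced by $\Pi_k\sum_{i\le k}(u_i-\bar u)$.

Under $\mathbb P'$, the projector $\Pi_k$ is independent of $(a_i)_{i\ge k+1}$, and hence of $(u_i)_{i>k}$. So $\E'\|\Pi_k(u_i-\bar u)\|_{\mathcal E}^2\le M$ for $i>k$. Moreover, $u_i$ and $u_j$ are independent when $|i-j|\ge2$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\frac1{2\varsigma^2}\sum_{k=1}^N\E'\Big\|\Pi_k\sum_{i>k}(u_i-\bar u)\Big\|_{\mathcal E}^2\le\frac{3NTM}{2\varsigma^2}\le0.015 .
\]
By Pinsker's inequality, the two laws are within $0.09$ in total variation.

Under $\mathbb P'$, the output $\hat x$ is independent of $a_{N+2}$. The event $|a_{N+2}\T\hat x|\le3\|\hat x\|/\sqrt n$ thus has probability at least $0.99$ under $\mathbb P'$, and at least $0.9$ under $\mathbb P$.

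\emph{Conclusion.} With probability at least $0.8$, this event occurs and the instance is admissible. Write $a_1=\sum_{i\le N+1}(a_i-a_{i+1})+a_{N+2}$ and $\varrho=3\|\hat x\|/\sqrt n$. Since $y^d-y\ge-1$ for all real $y$, \eqref{sandwich} gives
\[
f(\hat x)\ge\sum_{i=1}^{N+1}\big[u_i(\hat x)-(a_i-a_{i+1})\T\hat x\big]+\varrho^d-\varrho\ge-N-2 .
\]
By \eqref{fstar}, $f(\hat x)-f_\star\ge1$. Averaging over the seed and the instance yields one admissible $f$ with the required property.
\end{proof}

Taking $d=2\lceil(p+b+1)\log n\rceil$ gives a lower bound of order $(n/d)^{1/3}$. When $b$ is fixed and $p=\calO(\log n)$, both $\Lambda$ and $\mathcal H$ are polylogarithmic in $n$ on these instances. The dependence on $n$ in Corollary~\ref{poly}(c) and in Theorem~\ref{parallel} is therefore optimal up to logarithmic factors.

\section{Conclusion and Perspectives}\label{concl-s}

For convex functions with bounded level sets, tensor methods do not need to be told the norm in which the function is smooth. Under Assumption~\ref{A3}, Hessians at random proximal points provide a suitable metric. The resulting number of evaluations is sublinear in the dimension and polynomial in $\Lambda$. This covers multivariate convex polynomials of any degree and sums of exponentials.

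Several questions remain open. For a fixed order $p\ge2$ and one evaluation per round, we only locate the optimal exponent of $n$ between $1/3$ and $(p+1)/(3p+1)$. We do not claim that the power of $\Lambda$ is optimal. Unlike the method of \cite{Jerad}, ours needs its smoothness constant as an input and is restricted to convex functions. An adaptive version would be a natural step before numerical tests, which we have not carried out.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{examples}}\label{app-ex}

For $x,y\in\calL_t$, let $q(s)=f(x+s(y-x))-f_\star$. Then $0\le q\le t$ on $[0,1]$, and we must bound $|q^{(j)}(0)|$.

(i) Markov's inequality states that $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$ for polynomials of degree at most $d$. Apply it $j$ times.

(ii) We have $|q^{(j)}|\le R^{j-2}q''$ for $j\ge2$. The case $j=3$ gives $q''\ge q''(0)/e$ on $[0,1/R]$. Hence
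\[
2t\ge q(0)-2q\big(\tfrac1{2R}\big)+q\big(\tfrac1R\big)\ge\frac{q''(0)}{4eR^2},
\]
and $|q^{(j)}(0)|\le8eR^jt\le(5R)^jt$.

(iii) Let $G$ be the maximum of $\|\nabla f\|_X$ on $\calL_t$. Lemma~\ref{selfbound} gives $G^2\le2(L_0+L_1G)t$, so $G\le\sqrt{2L_0t}+2L_1t$. Since $\|y-x\|_X\le1$ and $t\ge\epsilon$,
\[
|q^{(j)}(0)|\le L_0+L_1G\le2L_0+3L_1^2t\le\Lambda^2t\le\Lambda^jt .
\]

\subsection{Proof of Theorem~\ref{parallel}}\label{app-par}

We replace the tensor step by a step on a Gaussian smoothing of $\Phi$, as in \cite{BJLLS}, using the reweighted gradients of \cite{Resque}. Let $\delta'=\delta/(k_1(S+1))$. It suffices to solve a regular call to accuracy $\zeta$, with probability $1-\delta'$, in $\tO(\kappa^{2/3})$ rounds. The proof of Theorem~\ref{main} then applies, with an additional failure probability of $\delta$.

Set
\[
M=\lceil(C\kappa^5/\delta')^3\rceil,\qquad\beta=2\sqrt{\log M},\qquad\theta=(16\kappa\beta)^{-2/3},\qquad r=\theta^{3/2}\sqrt\Gamma .
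\]

\emph{The smoothed function.} Let $\hat\Phi(z)=\min_{z'}\{\Phi(z')+4\|z-z'\|_\circ\}$. This function is convex and $4$-Lipschitz in $\|\cdot\|_\circ$. It equals $\Phi$ on $\calS$, where $\|\nabla\Phi\|_\circ\le4$. By convexity, it is at least $\Phi_\star+8$ outside $\calS$. Let $F(z)=\E\hat\Phi(z+r\gamma)$ with $\gamma\sim\calN(0,I_n)$, so that $F\ge\hat\Phi$.

If $\Phi(z)\le\Phi_\star+4$, then $\hat\Phi(z+h)-\Phi(z)-\nabla\Phi(z)\T h\le8\|h\|_\circ^2$. This follows from \eqref{regular} and \eqref{lip} when $\|h\|_\circ<1$, and from the Lipschitz bound otherwise. For such $z$,
\begin{equation}\label{bias}
F(z)\le\Phi(z)+8\kappa^2r^2\le\Phi(z)+\Gamma/32 .
\end{equation}

\emph{The modified pass.} Each stage now has $\lceil11/\theta\rceil$ passes. In Line~\ref{stepline}, draw standard Gaussian vectors $\gamma_1,\dots,\gamma_M$ and evaluate all the $\nabla\Phi(y+r\gamma_i)$ in one round. Starting from $s_1=0$, set
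\[
g_i=\nabla\Phi(y+r\gamma_i)\exp\Big(\frac{s_i\T\gamma_i}r-\frac{\|s_i\|^2}{2r^2}\Big),\qquad
s_{i+1}=\mathrm{proj}_{\mathcal B(0,r)}\Big(s_i-\frac{r\,g_i}{\kappa\sqrt M}\Big).
\]
Let $s$ and $g$ be the averages of $s_1,\dots,s_M$ and $g_1,\dots,g_M$. In Line~\ref{accline}, estimate $F(y+s)-F(x)$ by averaging $\Phi$ over $M$ fresh samples for each term. Accept the step if the estimate is at most $-\theta\Gamma/8$. A pass takes at most three rounds.

\emph{Errors.} We analyze the process in which samples are taken from $\hat\Phi$, and check afterwards that it agrees with the real one. In this process, $g_i$ has conditional mean $\nabla F(y+s_i)$ and conditional second moment at most $16e\kappa^2$. Summing the usual one-step inequality of the projected gradient method gives
\[
\frac1M\sum_ig_i\T s_i\le-r\|g\|+\frac{\kappa r}{2\sqrt M}+\frac r{2\kappa M^{3/2}}\sum_i\|g_i\|^2 .
\]
Let $w=(1-\theta)x+\theta z_\star$. Convexity gives $F(y+s)-F(w)\le\frac1M\sum_i\nabla F(y+s_i)\T(y+s_i-w)$. Replacing $\nabla F(y+s_i)$ by $g_i$ adds an average of martingale differences. If $\|v-z_\star\|^2\le2\Gamma$, then $\|y+s_i-w\|\le3\theta\sqrt\Gamma$, and we obtain
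\begin{equation}\label{minorant}
F(y+s)-F(w)\le g\T(y-w)-r\|g\|+E,\qquad\E|E|\le C\kappa\theta\sqrt{\Gamma/M}.
\end{equation}
The error in the acceptance test obeys the same bound in expectation, for any $v$. Since $\Gamma>\zeta$, Markov's inequality shows that each error exceeds $\theta\Gamma/16$ with probability at most $C\kappa^4/\sqrt M$.

The function $\|\cdot\|_\circ$ is $\kappa$-Lipschitz and has Gaussian mean at most $\kappa$. By Gaussian concentration, all $3M$ samples of a pass satisfy $\|\gamma\|_\circ\le2\kappa\beta$, except with probability $3/M$. There are $\calO((\kappa\beta)^{2/3}\log\kappa)$ passes. By the choice of $M$, none of these exceptional events occurs, with probability at least $1-\delta'$.

\emph{Progress.} Consider a stage that starts with $\Phi(x)\le\Phi_\star+\Gamma$. By \eqref{bias}, it starts with $F(x)\le\Phi_\star+33\Gamma/32$. Each accepted step lowers $F(x)$ by at least $\theta\Gamma/16$. Hence $x\in\calS$ and $\Phi(x)\le F(x)<\Phi_\star+5$ throughout. The test in Line~\ref{nullline} and \eqref{lip} then give $\Phi<\Phi_\star+7.5$ at every sample point. So the process agrees with the real one.

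Suppose that $F(x)>\Phi_\star+\Gamma/2$ throughout the stage. Then $F(w)\le F(x)-\theta\Gamma/4$, by \eqref{bias} at $z_\star$. A rejected step has $F(y+s)>F(x)-3\theta\Gamma/16$, so \eqref{minorant} implies \eqref{cut}. The cuts from Line~\ref{nullline} satisfy \eqref{cut} as before. By induction, $\|v-z_\star\|^2$ stays at most $2\Gamma$, and there are at most $2/\theta$ cuts. There are also fewer than $9/\theta$ accepted steps. This contradicts the number of passes. The stage therefore ends with $\Phi(x)\le F(x)\le\Phi_\star+\Gamma/2$, which completes the proof.

\end{document}
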